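# The Price of Linear Noise Dependence in Positive Semidefinite Matrix Completion with Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries are needed to complete an arbitrary $n\times n$ symmetric positive semidefinite (SPSD) matrix of rank at most $r$, when its principal submatrices are sampled in $t$ adaptive rounds. For deterministic sampling and every fixed $t\le r$, exact recovery takes $\Theta(nr(n/r)^{1/(2^t-1)})$ entries, the rate known for learning partitions. We show that two other goals share a second threshold, $\Theta(nr(n/r)^{1/2^{t-1}})$. One is meeting the overlap conditions of Bishop and Yu. The other is making the error linear in the size $\epsilon$ of adversarial entrywise noise. For fixed rank and bounded entries, the best worst-case entrywise error between the two thresholds is of order $\sqrt\epsilon$. For $r\ge4$ we also determine the randomized thresholds for every $t$. With three randomized rounds, exact recovery takes $\Theta(nr)$ entries, while the other two goals take $\Theta(n^{6/5}r^{4/5})$.

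## 1 Introduction

Covariance and kernel matrices are often measured on one group of variables at a time. Bishop and Yu [1] showed that such measurements determine a rank $r$ SPSD matrix if the groups cover all variables and each group meets the earlier ones in a submatrix of rank $r$. No incoherence is needed. Under noise of size $\epsilon$ they bounded the error by a multiple of $\sqrt\epsilon$, and conjectured that the dependence is linear. They also showed that $n(2r+1)$ entries suffice for the combinatorial part of their conditions.

That count leaves out the rank requirement, which depends on the unknown matrix. An experimenter who wants to guarantee it must take some measurements before choosing the next ones. We ask what this costs when the number of such rounds is limited, and whether a different completion method could be cheaper.

A small example shows what is at stake. Take the Gram matrix of $c_1=e_1$ and $c_2=c_3=e_2$, observed on the blocks $\{1,2\}$ and $\{2,3\}$. The matrix has rank two and the overlap has rank one. Still, the data force $c_3=c_2$, so the missing entry is determined. Now replace $c_3$ by $e_2\pm\sqrt\epsilon\,e_1$. One observed entry moves by $\epsilon$, and the missing entry becomes $\pm\sqrt\epsilon$. Thus a deficient overlap can permit exact recovery while ruling out linear error. We show that such overlaps save a polynomial number of samples, and we determine the budget needed to avoid them.

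**Contributions** For deterministic sampling with fixed $t\le r$, and for randomized sampling with $r\ge4$, the optimal number of entries is $\Theta(nr(n/r)^\theta)$ with $\theta$ as follows.

| Sampling | Goal | $t=1$ | $t=2$ | $t=3$ | $t\ge4$ |
|---|---|---|---|---|---|
| Deterministic | Exact recovery | $1$ | $1/3$ | $1/7$ | $1/(2^t-1)$ |
| Deterministic | Overlap conditions, or linear error | $1$ | $1/2$ | $1/4$ | $1/2^{t-1}$ |
| Randomized | Exact recovery | $1$ | $1/3$ | $0$ | $0$ |
| Randomized | Overlap conditions, or linear error | $1$ | $1/2$ | $1/5$ | $0$ |

1. We determine the cost of the conditions of [1]. For fixed $2\le t\le r$, meeting them deterministically is polynomially more expensive than exact recovery.
2. We prove that linear error has the same cost. Below it, no estimator improves on $\sqrt\epsilon$, even if only one entry is corrupted.
3. We give matching algorithms whose error bounds involve no eigenvalue gaps or condition numbers. For fixed $t$, one of them has Frobenius error within a constant factor of the best worst-case error possible from all $n^2$ entries.

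### 1.1 Related Work

The closest results concern learning a partition into $r$ classes from same-class queries. This is exact completion of a $0/1$ SPSD matrix. Black, Mazumdar and Saha [2] proved that its deterministic complexity has exponent $1/(2^t-1)$ for constant $t\le r-2$. The lower bound in the first row of the table is therefore essentially theirs. Our deterministic adversary follows their repeated use of Turán's theorem, a method that goes back to Valiant [3]. Chakrabarty, Dudeja and Saulpic [4] gave nearly optimal randomized partition algorithms with constantly many rounds, and proved the two-round lower bound in the third row. Our main results are the second and fourth rows, which concern goals absent from the partition problem.

Adaptive completion has been studied under one-sided incoherence [5], and round lower bounds are known for general linear measurements [6]. Randomized sublinear algorithms approximate SPSD matrices without incoherence [7], including corrupted ones [8]. Work on noisy overlapping blocks, such as [9, 10], takes the blocks as given.

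Our algorithms use established tools: tournament pivoting [11], locally maximal volume [12], pivoted Cholesky factorization [13], spectral sparsification [14] and Clarkson's sampling argument [15].

## 2 Preliminaries

### 2.1 Sampling in Rounds

Throughout, $1\le r<n$, and $A$ is a real $n\times n$ SPSD matrix of rank at most $r$. We observe entries of $\tilde A=A+E$, where $E$ is symmetric and $\|E\|_{\max}=\max_{i,j}|E_{ij}|\le\epsilon$.

A deterministic *$t$-round scheme* knows $n$, $r$ and $\epsilon$. It chooses symmetric sets
$$\Omega^1\subseteq\dots\subseteq\Omega^t=\Omega\subseteq[n]\times[n],$$
where $\Omega^j$ depends only on the entries observed in $\Omega^{j-1}$, and $\Omega^0=\emptyset$. It then outputs an estimate $\hat A$. All rules are measurable. We include the diagonal in $\Omega^1$, which costs at most $n$ entries and makes each $\Omega^j$ a union of principal submatrices. The scheme has *budget* $N$ if $|\Omega|\le N$ on every input.

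A *randomized* scheme is a random choice of such a scheme. It must meet its guarantee with probability at least $2/3$ for each fixed $(A,E)$. Schemes are deterministic unless stated otherwise.

We say $\Omega$ meets the *overlap conditions* for $A$ if there are sets $\rho_1,\dots,\rho_k$ covering $[n]$, with $\rho_l\times\rho_l\subseteq\Omega$, such that
$$\operatorname{rank}A(\iota_l,\iota_l)=\operatorname{rank}A\quad\text{for all }l\ge2,\qquad \iota_l=\rho_l\cap\bigcup_{j<l}\rho_j .$$
These are conditions A1–A4 of [1], imposed on some subset of $\Omega$.

We consider three goals, each required for all $A$.

> **(G1) Exact recovery.** With $\epsilon=0$, the output is $A$.
>
> **(G2) Overlap.** With $\epsilon=0$, the set $\Omega$ meets the overlap conditions for $A$.
>
> **(G3) Linear error.** There is a finite $K=K(n,r,t)$ such that, for each $\epsilon\in[0,1]$, some scheme within the budget guarantees $\|\hat A-A\|_{\max}\le K\epsilon$.

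The least budgets for these goals are $N_{\rm ex}$, $N_{\rm ov}$ and $N_{\rm lin}$. Since $K$ may depend on $n$, the choice of norm in G3 does not matter.

### 2.2 Additional Notation

Write $A=CC^\top$, where $C$ has rows $c_1,\dots,c_n\in\mathbb R^r$, and abbreviate $A(J,J)$ to $A_J$. Put
$$\tau=2^{t-1},\qquad \alpha=\frac1{2\tau-1},\qquad \beta=\frac1\tau,\qquad h=r-t+1 .$$

For $L\ge1$, a set $S$ *$L$-covers* an index $i$ if some $x\in\mathbb R^n$ supported on $S$ satisfies
$$\|x\|_1+\frac{\|c_i-C^\top x\|_2}{\sqrt\epsilon}\le L .$$
We call $x$ a *witness*. When $\epsilon=0$, the condition means $c_i=C^\top x$ and $\|x\|_1\le L$.

Covers compose. Suppose $S$ $L$-covers $i$ with witness $x$, and $S'$ $L'$-covers each $s\in S$ with witness $y_s$. By the triangle inequality, $S'$ then $LL'$-covers $i$ with witness $\sum_sx_sy_s$.

## 3 The Algorithm

The basic operation is a *reduction step* with parameter $s$, applied to a set $S$. It splits $S$ into $\max\{1,\lfloor |S|/s\rfloor\}$ groups of size less than $2s$ and observes the principal submatrix of each. It then uses Lemma 1 to keep at most $r$ representatives per group, which $9r$-cover that group. The step observes at most $2s|S|$ entries and keeps at most $\max\{r,r|S|/s\}$ indices.

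---

**Algorithm 1** Completion in $t$ rounds

Set $D=(n/r)^\alpha$ in *block mode* and $D=(n/r)^\beta$ in *column mode*.

1. Set $S\leftarrow[n]$ and $\Pi\leftarrow I$.
2. For $j=1,\dots,t-1$, if $|S|>r$:
   - (a) Apply a reduction step to $S$ with $s_j=\lceil 2rD^{2^{j-1}}\rceil$.
   - (b) Let row $i$ of $\Pi_j$ be the witness for $i$ if $i\in S$, and zero otherwise.
   - (c) Set $\Pi\leftarrow\Pi\,\Pi_j$ and replace $S$ by the set of representatives.
3. In block mode, observe $\tilde A_S$ and return $\hat A_{\rm blk}=\Pi\tilde A\Pi^\top$. In column mode, observe the rows and columns indexed by $S$ and return $\hat A_{\rm col}=\Pi\tilde A+\tilde A\Pi^\top-\Pi\tilde A\Pi^\top$.

---

The rows of $\Pi$ are supported on $S$, so both outputs use only observed entries. The last round costs $|S|^2$ in block mode and up to $2n|S|$ in column mode. This difference produces the two exponents.

## 4 The Noiseless Case

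**Theorem 1.** *If $t\le r$, then*
$$\tfrac18\,nh(n/h)^{\alpha}\le N_{\rm ex}\le14\,nr(n/r)^{\alpha},\qquad
\tfrac18\,nh(n/h)^{\beta}\le N_{\rm ov}\le14\,nr(n/r)^{\beta}.$$
*If $t>r$, both quantities lie between $nr$ and $n(2r+1)$. The lower bounds hold even if the rank is promised to be exactly $r$.*

The bounds match up to a factor $O(t)$, because $r/h\le t$. They match up to an absolute constant when $t\le r/2$. For fixed $r$ and large $n$, the count $n(2r+1)$ of [1, Theorem 3] can be guaranteed together with the rank condition if and only if at least $r+1$ rounds are allowed.

All proofs are in the appendix. For the lower bound, an adversary maintains a large set of indices, any one of which could be the only index carrying some direction. Exact recovery must examine all pairs within that set. The overlap conditions require the entire row of each of its members.

The example in the introduction shows that the necessity statement in [1, Theorem 1] needs a nondegeneracy assumption. It can fail when a block has the same rank as its overlap. Block mode uses exactly this situation.

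## 5 The Noisy Case

The gap in Theorem 1 might suggest that the overlap conditions are wasteful. The next two theorems show that any scheme with linear error must pay for the same number of entries.

**Theorem 2.** *Let $t\le r$ and $0<\epsilon\le1$. Suppose a $t$-round scheme has budget $N$ with $N+nr\le\frac14nh(n/h)^\beta$. Then there are a rank $r$ matrix $A$ with $\|A\|_{\max}\le2$, and noise of size $\epsilon$ on a single diagonal entry, for which*
$$\|\hat A-A\|_{\max}\ge\sqrt\epsilon .$$

**Theorem 3.** *Let $L=(9r)^{t-1}$. Algorithm 1 has budget $14nrD$ and satisfies*
$$\|\hat A_{\rm blk}-A\|_{\max}\le2L\sqrt{\epsilon\|A\|_{\max}}+2L^2\epsilon,\qquad
\|\hat A_{\rm col}-A\|_{\max}\le4L^2\epsilon .$$
*With $r+1$ rounds, budget $n(2r+1)$ suffices for entrywise error $4^{r+1}(r+2)\epsilon$. Consequently, $N_{\rm lin}$ satisfies the inequalities given for $N_{\rm ov}$ in Theorem 1.*

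Fix $2\le t\le r$, and consider $\epsilon\le1$ and $\|A\|_{\max}\le2$. The optimal worst-case entrywise error has three regimes:
$$\begin{cases}\Theta(1),&N\le\kappa\, n^{1+\alpha},\\ \Theta(\sqrt\epsilon),&\kappa' n^{1+\alpha}\le N\le\kappa\, n^{1+\beta},\\ \Theta(\epsilon),&N\ge\kappa' n^{1+\beta}.\end{cases}$$
Here $\kappa$, $\kappa'$ and the implied constants depend only on $r$. The first regime follows from the proof of Theorem 1. The lower bound in the last holds because $0$ and $2\epsilon\mathbf 1\mathbf 1^\top$ can both be observed as $\epsilon\mathbf 1\mathbf 1^\top$.

The same pair forces Frobenius error $n\epsilon$ even when every entry is observed. A different choice of representatives attains this up to a factor that does not depend on the rank.

**Theorem 4.** *For every $t$ there is a $t$-round scheme with budget $112\,nr(n/r)^\beta$ such that*
$$\|\hat A-A\|_F\le11\cdot9^{t-1}\,n\epsilon .$$

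## 6 The Randomized Case

Randomization first changes the exponents at three rounds, and the separation is still present there.

**Theorem 5.** *Let $r\ge4$ and allow randomized schemes. Up to absolute constants, the least budgets are:*

| | $t=1$ | $t=2$ | $t=3$ | $t\ge4$ |
|---|---|---|---|---|
| $N_{\rm ex}$ | $n^2$ | $n^{4/3}r^{2/3}$ | $nr$ | $nr$ |
| $N_{\rm ov}$ and $N_{\rm lin}$ | $n^2$ | $n^{3/2}r^{1/2}$ | $n^{6/5}r^{4/5}$ | $nr$ |

The exponent $6/5$ comes from using two group sizes in the first round. Small groups thin out all the indices, while larger groups extract representatives from a random sample. The lower bound answers this with colour classes of three different sizes.

## 7 Discussion

In this model, meeting the overlap conditions of [1] costs as much as stable completion, up to the factors in Theorem 1. Exact recovery can be polynomially cheaper. These are worst-case statements: a generic matrix of rank $r$ needs only one round and $n(2r+1)$ entries.

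Our lower bounds do not contradict the conjecture in [1], which concerns samples that already meet the overlap conditions. They show that, at budgets too small to guarantee those conditions, no method can remove the square root.

We have not optimized the factors $(9r)^{t-1}$ and $9^{t-1}$, and we make no claim about the running time of the schemes in Theorems 4 and 5.

## References

[1] W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *NIPS*, 2014.

[2] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

[3] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.

[4] D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

[5] A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.

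[6] P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

[7] C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.

[8] A. Bakshi, N. Chepurko and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*, 2020.

[9] D. Zhou, T. Cai and J. Lu. Multi-source learning via completion of block-wise overlapping noisy matrices. arXiv:2105.10360, 2021.

[10] R. Zheng, D. De and D. Kunisky. Global synchronization for multi-source data integration under blockwise missing patterns. arXiv:2609.38141, 2026.

[11] J. Demmel, L. Grigori, M. Gu and H. Xiang. Communication avoiding rank revealing QR factorization with column pivoting. *SIAM J. Matrix Anal. Appl.*, 2015.

[12] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.

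[13] N. J. Higham. Analysis of the Cholesky decomposition of a semi-definite matrix. In *Reliable Numerical Computation*, 1990.

[14] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[15] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[16] N. Alon, J. Kahn and P. D. Seymour. Large induced degenerate subgraphs. *Graphs Combin.*, 1987.

# Appendix

## A Proofs of the Main Results

The lower bounds use the following matrices. A *labelling* $\omega$ gives each index a colour or leaves it blank. Distinct colours stand for orthonormal vectors, and blank stands for the zero vector. The Gram matrix $A(\omega)$ has rank equal to the number of colours used.

A coloured index $i$ is *quiet* for $\Omega^j$ if no other index $i'$ of its colour has $(i,i')\in\Omega^j$. Its observed entries are then $1$ on the diagonal and $0$ elsewhere. Induction on the rounds gives the following fact.

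> **Switching.** Let $\Omega^j$ be the set chosen on input $A(\omega)$. Suppose $\omega'$ differs from $\omega$ only at indices that are quiet for $\Omega^j$ under both labellings. Then the two matrices agree on $\Omega^j$, so the scheme chooses the same $\Omega^1,\dots,\Omega^{j+1}$ for both.

### A.1 Proof of Theorem 1

*Upper bounds.* Let $S_j$ be the set $S$ after round $j$ of Algorithm 1. The size bound for a reduction step gives, by induction,
$$|S_j|\le\max\{r,\;2^{-j}nD^{1-2^j}\}.$$
Since $s_j\le3rD^{2^{j-1}}$, a round $j<t$ that is not skipped observes at most
$$2s_j|S_{j-1}|\le12\cdot2^{-j}nrD$$
entries. The final set has $|S|\le\max\{r,nD^{1-\tau}\}$. In block mode $D^{2\tau-1}=n/r$, so $|S|^2\le nrD$. In column mode $D^\tau=n/r$, so $2n|S|\le2nrD$. The first round contains the diagonal, and the total is at most $14nrD$.

By composition, the rows of $\Pi$ witness that $S$ $(9r)^{t-1}$-covers every index. When $\epsilon=0$ this gives $C=\Pi C$, so block mode is exact. In column mode $A_S$ has the rank of $A$, so the observed blocks $S\cup\{i\}$, $i\in[n]$, meet the overlap conditions. For $t>r$, use Lemma 3.

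*Lower bounds.* Lemma 7 gives $N\ge nr$ for both goals and all $t$. Let $t\le r$, and put $M=N+nr$ and $D=4M/(nh)$. Since $M\le2N$, it suffices to show that G1 fails if $D\le(n/h)^\alpha$, and that G2 fails if $D\le(n/h)^\beta$. Take $\omega$, $S$ and $\Omega$ from Lemma 5.

If $D\le(n/h)^\alpha$, then
$$|S|^2\ge n^2D\cdot D^{1-2\tau}\ge nhD=4M>N .$$
So some $a,b\in S$ have $(a,b)\notin\Omega$, and $a\ne b$ because $\Omega$ contains the diagonal. Replace their rows by $c_a=e_*$ and $c_b=\pm e_*$, where $e_*$ is a new orthogonal unit vector. Both matrices have rank at most $r$, and by Lemma 5 both lead to $\Omega$. They agree on $\Omega$ and differ by $2$ at $(a,b)$. The scheme therefore errs by at least $1$ on one of them.

If $D\le(n/h)^\beta$, then
$$n|S|\ge n^2D\cdot D^{-\tau}\ge4M>N .$$
So some $a\in S$ and $b\in[n]$ have $(a,b)\notin\Omega$. Give $a$ a new colour. The rank is at most $r$ and the scheme still ends with $\Omega$. By Lemma 6(i), the overlap conditions fail.

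Finally, we make the rank exactly $r$. In both cases $|S|\ge2r$, because $M\ge nr$. Give the members of $S\setminus\{a,b\}$ distinct new colours, one at a time. Each step raises the rank by at most one, and after all steps it would be at least $|S|-1\ge r$. Stop when it equals $r$. By Lemma 5, the arguments above are unaffected. ∎

### A.2 Proof of Theorem 2

The hypothesis says that $D\le(n/h)^\beta$ in the notation of the lower bound in A.1. That construction gives a $0/1$ matrix of rank $r$, an index $a$ with a colour of its own, and an unobserved pair $(a,b)$. Apply Lemma 6(ii). The resulting matrices have entries of absolute value at most $1+\epsilon\le2$. ∎

### A.3 Proof of Theorem 3

The budget and the cover established in A.1 hold for every $\epsilon$. The two error bounds follow from Lemma 2, and the claim for $r+1$ rounds is Lemma 3. These give the upper bounds on $N_{\rm lin}$.

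Goal G3 includes $\epsilon=0$, so $N_{\rm lin}\ge nr$ by Lemma 7. For $t\le r$, Theorem 2 with $\epsilon<K^{-2}$ gives $N_{\rm lin}+nr>\frac14nh(n/h)^\beta$. Hence $N_{\rm lin}\ge\frac18nh(n/h)^\beta$. ∎

### A.4 Proof of Theorem 4

We use the theorem of [14] with oversampling factor four. For any $v_1,\dots,v_m\in\mathbb R^p$ there are $\sigma_i\ge0$, at most $4p$ of them nonzero, such that
$$\sum_i v_iv_i^\top\preceq\sum_i\sigma_iv_iv_i^\top\preceq9\sum_i v_iv_i^\top .$$
We also use the following bound for nonnegative diagonal $U$ and $V$, which follows by summing squared entries:
$$\|U^{1/2}XV^{1/2}\|_F\le\|X\|_{\max}\sqrt{\operatorname{tr}U\operatorname{tr}V}.\tag{1}$$

If $n\le8r$, observe everything and return $\tilde A$. Otherwise use the column mode schedule with $8r$ in place of $r$, which has the stated budget. We change how representatives are selected. Indices carry weights, initially $1$, and the representatives are those of positive weight.

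Consider a group $G$ with weights $w_i$ and diagonal weight matrix $W$. Choose any $B$, with rows $b_i\in\mathbb R^r$, such that $\|BB^\top-\tilde A_G\|_{\max}\le\epsilon$. The true factor shows that one exists. Sparsify the vectors $\sqrt{w_i}\,(b_i,1)$ and set $w_i'=\sigma_iw_i$. At most $4(r+1)\le8r$ new weights are nonzero, and
$$B^\top WB\preceq B^\top W'B,\qquad \operatorname{tr}W'\le9\operatorname{tr}W .$$

By the first inequality, $Z=W^{1/2}B(W'^{1/2}B)^+$ has operator norm at most one, and $Y=W^{1/2}-ZW'^{1/2}$ satisfies $YB=0$. Put $R_G=YC(G,:)$. Expanding both copies of $Y$ and applying (1),
$$\|R_GR_G^\top\|_F=\|Y(A_G-BB^\top)Y^\top\|_F\le2\epsilon\bigl(\sqrt{\operatorname{tr}W}+\sqrt{\operatorname{tr}W'}\bigr)^2\le32\epsilon\operatorname{tr}W .$$

Let $W_j$ hold all weights after round $j$, so that $\operatorname{tr}W_j\le9^jn$. Assembling the groups gives
$$W_{j-1}^{1/2}C=Z_jW_j^{1/2}C+R_j,$$
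where $Z_j$ is a known block diagonal contraction. In a skipped round take $Z_j=I$ and $R_j=0$. In the Schatten 4-norm,
$$\|R_j\|_4^2=\Bigl\|\sum_GR_G^\top R_G\Bigr\|_F\le32\cdot9^{j-1}n\epsilon .$$

Set $\Pi=Z_1\cdots Z_{t-1}W_{t-1}^{1/2}$. Then $R=C-\Pi C=\sum_jZ_1\cdots Z_{j-1}R_j$, so
$$\|RR^\top\|_F=\|R\|_4^2\le32n\epsilon\Bigl(\sum_{j=1}^{t-1}3^{j-1}\Bigr)^2\le8\cdot9^{t-1}n\epsilon .$$
By (1), $\|\Pi E\|_F\le3^{t-1}n\epsilon$ and $\|\Pi E\Pi^\top\|_F\le9^{t-1}n\epsilon$. Identity (4) below now bounds the error of $\hat A_{\rm col}$ by $11\cdot9^{t-1}n\epsilon$. ∎

### A.5 Proof of Theorem 5

**Upper bounds.** For $t\le2$, use Algorithm 1. The other schemes use the test of Lemma 8 with $L=9r^2$. Whenever a scheme ends by observing the columns of a set that covers every index, it achieves G3 by Lemma 2 and G2 as in A.1.

*Budget $O(nr)$.*

1. Observe $\tilde A_U$ for a uniform set $U$ of size $\lceil\sqrt{nr}\rceil$. Reduce $U$ to a set $P$ by Lemma 1.
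2. Observe the columns of $P$, and let $V$ be the set of indices failing the test against $P$. Every index that $U$ $r$-covers passes, so $\mathbb E|V|\le\sqrt{nr}$. Abort if $|V|>3\sqrt{nr}$, which has probability at most $1/3$.
3. Observe the block of $P\cup V$. This set $36r^2$-covers every index with known witnesses, so Lemma 2 gives G1.
4. For G2 and G3, reduce $P\cup V$ to at most $r$ indices and observe their columns.

*Three rounds with budget $O(nrD)$, where $D=(n/r)^{1/5}$.*

1. Apply a reduction step to $[n]$ with $s=\lceil rD\rceil$, leaving a set $S$ with $|S|\le rD^4$. In the same round, apply one to a uniform set $U$ of size $\lceil n/D\rceil$ with $s=\lceil rD^2\rceil$, leaving a set $P$ with $|P|\le2rD^2$.
2. Observe $P\times(P\cup S)$ and its transpose, which is $O(r^2D^6)=O(nrD)$ entries. Let $V$ be the members of $S$ failing the test against $P$. Then $\mathbb E|V|\le rD$. Abort if $|V|>3rD$. Reduce $P$ to a set $P'$ of size at most $r$.
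3. Observe the columns of $V\cup P'$. By composition through $S$ and $V\cup P$, this set $(9r\cdot36r^2\cdot9r)$-covers every index with known witnesses.

Each round costs $O(nrD)$, and the abort probability is at most $1/3$.

**Lower bounds.** By Lemma 7 we may assume $N\ge nr$. Put
$$q=\lfloor(r-1)/3\rfloor\ge r/6,\qquad \nu=n/q,\qquad d=N/(nq)\ge1,\qquad \delta=1/40 .$$
We show that the goal fails if $d\le\delta\nu^\theta$, where $\theta>0$ is the claimed exponent. By averaging, it suffices to give an input distribution on which every deterministic scheme fails with probability greater than $1/3$.

Take three disjoint palettes of $q$ colours each. Label the indices independently, giving each colour of palette $\ell$ probability $p_\ell$ and leaving the index blank otherwise. Call the result $\omega$. Let $a,b$ be independent uniform indices. Obtain $\omega'$ by recolouring $a$ uniformly from a specified palette $\ell$. For any events $\mathcal F(i,\omega)$,
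$$\Pr[\mathcal F(a,\omega')]=\frac1{nqp_\ell}\sum_i\Pr[\mathcal F(i,\omega)\text{ and }\omega(i)\text{ is in palette }\ell].\tag{2}$$
In particular, $\Pr[(a,b)\in\Omega(\omega')]\le N/(n^2qp_\ell)=d/(np_\ell)$.

Call the outcome *hidden* if, on input $A(\omega')$, the index $a$ is quiet for $\Omega^{t-1}$ and $(a,b)\notin\Omega$. The hard input is obtained by giving $a$ a colour of its own, so its rank is at most $3q+1\le r$. On a hidden outcome, switching shows that this leaves $\Omega$ unchanged.

Suppose the outcome is hidden with probability at least $3/4$. Then G2 fails with that probability by Lemma 6(i). For G3, apply the perturbation of Lemma 6(ii) with a uniform sign whenever $a\ne b$. The error is at least $\sqrt\epsilon$ with probability at least $3/8>1/3$, which contradicts G3 for small $\epsilon$.

*One round.* Use the blank labelling. The set $\Omega$ is fixed and contains $(a,b)$ with probability at most $d/\nu\le\delta$. This handles G2 and G3. For G1, use $c_a=e_*$ and $c_b=\pm e_*$ with a uniform sign.

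*Two rounds.* Take $p_1=\delta/(qd)$, $p_2=p_3=0$ and $\ell=1$. The index $a$ fails to be quiet for $\Omega^1$ with probability at most $p_1N/n=\delta$. The pair $(a,b)$ is observed with probability at most $d^2/(\delta\nu)$, which is at most $\delta$ when $d\le\delta\nu^{1/2}$. This handles G2 and G3.

For G1, recolour both $a$ and $b$ from palette 1. Given $a$ and $b$, this multiplies the probability of any labelling by at most $(qp_1)^{-2}$. So $(a,b)$ is observed with probability at most $d^3/(\delta^2\nu)$, which is at most $\delta$ when $d\le\delta\nu^{1/3}$. With probability at least $1-3\delta$, the pair is unobserved and both indices are quiet for $\Omega^1$. Replacing their rows by $e_*$ and $\pm e_*$ then leaves $\Omega$ unchanged, and the scheme fails for at least one sign.

*Three rounds.* Suppose $d^5\le\delta^5\nu$. Take $\ell=3$ and
$$p_1=\frac{\delta}{qd},\qquad p_2=\frac{\delta^2}{qd^2},\qquad p_3=\frac d{\delta n}.$$
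This is a valid distribution, since $q(p_1+p_2+p_3)\le\delta+\delta^2+\delta^4<1$. Call two distinct indices *neighbours* if the fixed set $\Omega^1$ pairs them. Let $\mathcal K$ be the colour class of $a$ under $\omega'$. The outcome is hidden unless one of five events occurs.

1. The pair $(a,b)$ is observed. This has probability at most $d/(np_3)=\delta$.
2. Two members of $\mathcal K$ are neighbours. This has probability at most
$$p_3N/n+p_3^2N=\frac{d^2}{\delta\nu}+\frac{d^3}{\delta^2\nu}\le\delta .$$
3. The index $a$ has more than $q/2$ neighbours in palette 1. By Markov's inequality, this has probability at most $2p_1N/n=2\delta$.
4. Some $v\in\mathcal K\setminus\{a\}$ has more than $q/2$ neighbours in palette 2. This has probability at most $\sum_vp_3\cdot2p_2\deg(v)\le2p_2p_3N=2\delta$.
5. None of events 2–4 occurs, but $a$ is not quiet for $\Omega^2$.

To bound event 5, take distinct non-neighbours $u,v$. Let $F_{uv}$ be the event, under $\omega$, that:

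- $u$ and $v$ share a colour of palette 3, and both are quiet for $\Omega^1$;
- $u$ has at most $q/2$ neighbours in palette 1, and $v$ has at most $q/2$ in palette 2;
- $(u,v)\in\Omega^2$.

Fix labels outside $\{u,v\}$ for which $F_{uv}$ is possible. Its conditional probability is at most $qp_3^2$. On the other hand, at least $q/2$ colours of palette 1 keep $u$ quiet for $\Omega^1$, and at least $q/2$ colours of palette 2 keep $v$ quiet. By switching, each such pair of colours also gives $(u,v)\in\Omega^2$. These choices have total conditional probability at least $q^2p_1p_2/4$. Hence
$$\Pr[F_{uv}]\le\frac{4p_3^2}{qp_1p_2}\Pr[(u,v)\in\Omega^2].$$

Event 5 implies that $\omega'$ satisfies $F_{av}$ for some $v$. By (2) and $|\Omega^2|\le N$, its probability is at most
$$\frac1{nqp_3}\cdot\frac{4p_3^2N}{qp_1p_2}=\frac{4d^5}{\delta^4\nu}\le4\delta .$$
The five probabilities sum to at most $10\delta=1/4$. ∎

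## B Technical Results

For $\epsilon>0$, put $H=\tilde A+2(r+2)\epsilon I$. If $|J|\le r+2$, then $E_J$ has operator norm at most $(r+2)\epsilon$. Therefore
$$A_J+(r+2)\epsilon I\preceq H_J\preceq A_J+3(r+2)\epsilon I .\tag{3}$$
In particular, $H_J$ is positive definite. If $|J|=r+1$, then $A_J$ is singular, so $\lambda_{\min}(H_J)\le3(r+2)\epsilon$.

**Lemma 1.** *From $\tilde A_G$ one can compute a set $P\subseteq G$ with $|P|\le r$, and witnesses that $P$ $9r$-covers each index of $G$.*

*Proof.* Members of $P$ cover themselves, so assume $|G|>r$. If $\epsilon=0$, choose among the rows in $G$ a basis of their span with maximum volume. By Cramer's rule, every row in $G$ has coefficients of absolute value at most one in this basis.

If $\epsilon>0$, start with any $r$-subset $P$. Exchange one element at a time as long as this multiplies $\det H_P$ by more than $4$. When no such exchange remains, take $i\in G\setminus P$ and put
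$$J=P\cup\{i\},\qquad x=H_P^{-1}H(P,i),\qquad g=H_{ii}-H(i,P)x>0 .$$
Block inversion gives $(H_J^{-1})_{ii}=1/g$. For $p\in P$ it gives
$$\frac{x_p^2}{g}\le(H_J^{-1})_{pp}=\frac{\det H_{J\setminus\{p\}}}{g\det H_P}\le\frac4g .$$
So $\|x\|_1\le2r$ and $\operatorname{tr}H_J^{-1}\le(4r+1)/g$. Since $\operatorname{tr}H_J^{-1}\ge1/\lambda_{\min}(H_J)$,
$$g\le3(r+2)(4r+1)\epsilon\le45r^2\epsilon .$$
Extend $x$ by zeros and let $z=e_i-x$. By (3), $\|c_i-C^\top x\|_2^2=z^\top Az\le z^\top Hz=g$. Finally, $2r+\sqrt{45}\,r\le9r$. ∎

**Lemma 2.** *Suppose the rows of $\Pi$ witness that a set $L$-covers every index. Then $\hat A_{\rm blk}$ and $\hat A_{\rm col}$ satisfy the error bounds of Theorem 3 with this $L$.*

*Proof.* Put $R=C-\Pi C$. For any $\Pi$, expansion gives
$$\hat A_{\rm blk}-A=-RC^\top-CR^\top+RR^\top+\Pi E\Pi^\top,$$
$$\hat A_{\rm col}-A=-RR^\top+\Pi E+E\Pi^\top-\Pi E\Pi^\top.\tag{4}$$
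The rows of $R$ have length at most $L\sqrt\epsilon$, and those of $C$ have length at most $\|A\|_{\max}^{1/2}$. The rows of $\Pi$ have $\ell_1$-norm at most $L$. Bound each term entrywise and use $L\ge1$. ∎

**Lemma 3.** *With $r+1$ rounds and budget $n(2r+1)$, entrywise error $4^{r+1}(r+2)\epsilon$ is achievable. When $\epsilon=0$, the scheme also achieves G2.*

*Proof.* Observe the diagonal, and run Cholesky factorization on $H$ with the largest remaining diagonal entry as pivot. Each later round observes one pivot row and column. If $\epsilon=0$, take $H=A$ and stop when the pivot vanishes. The pivot set $P$ then spans all rows, so recovery is exact and the blocks $P\cup\{i\}$ meet the overlap conditions.

If $\epsilon>0$, take $r$ pivots and return $\hat A=H(:,P)H_P^{-1}H(P,:)$. The matrix $F=H-\hat A$ vanishes in the rows and columns of $P$. For $i\notin P$, pivoting gives
$$H_{P\cup\{i\}}=Q\operatorname{diag}(g_1,\dots,g_{r+1})Q^\top,\qquad g_1\ge\dots\ge g_{r+1}=F_{ii},$$
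where $Q$ is unit lower triangular with entries of absolute value at most one. By forward substitution, the absolute row and column sums of $Q^{-1}$ are at most $2^r$. Thus
$$F_{ii}\le4^r\lambda_{\min}(H_{P\cup\{i\}})\le3(r+2)4^r\epsilon .$$
Positive definiteness of $H_{P\cup\{i,j\}}$ gives $|F_{ij}|\le\sqrt{F_{ii}F_{jj}}$. Adding $\|H-A\|_{\max}\le3(r+2)\epsilon$ proves the bound. ∎

**Lemma 4** (cf. [16]). *A graph with $m$ vertices and degree sum at most $N$ has a $q$-colourable induced subgraph with at least $qm^2/(N+qm)$ vertices.*

*Proof.* Order the vertices randomly, and keep those with fewer than $q$ earlier neighbours. Greedy colouring of the kept vertices uses at most $q$ colours. A vertex $v$ is kept with probability $\min\{1,q/(\deg v+1)\}\ge q/(\deg v+q)$. Sum over $v$ and use convexity. ∎

**Lemma 5.** *Let $t\le r$, fix a $t$-round scheme with budget $N$, and put $D=4(N+nr)/(nh)$. There are a labelling $\omega$ with at most $r-1$ colours and a set $S$ with $|S|\ge nD^{1-\tau}$ that have the following property.*

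*Let $\Omega$ be the final set on input $A(\omega)$. Replace some rows indexed by $S$ with unit vectors, so that each replaced row is orthogonal to every other row that $\Omega$ pairs it with. Then the scheme also ends with $\Omega$ on the new Gram matrix.*

*Proof.* Put $M=N+nr$ and $q_j=\lceil h/2^j\rceil\le1+(h-1)2^{-j}$. Then
$$\sum_{j=1}^{t-1}q_j\le(t-1)+(h-1)=r-1 .$$
Start with $S_0=[n]$ and the blank labelling $\omega_0$. For $j=1,\dots,t-1$, let $\Omega^j$ be the set chosen in round $j$ on input $A(\omega_{j-1})$. View its off-diagonal pairs as a graph on $S_{j-1}$. Lemma 4 gives a $q_j$-colourable set $S_j\subseteq S_{j-1}$ with
$$|S_j|\ge q_j|S_{j-1}|^2/M .$$
Obtain $\omega_j$ by properly recolouring $S_j$ with $q_j$ new colours.

Under $\omega_j$, every member of $S_j$ is quiet for $\Omega^j$. For $j\ge2$, these members were also quiet for $\Omega^{j-1}$ under $\omega_{j-1}$. By switching, the scheme chooses the same $\Omega^1,\dots,\Omega^j$ on $A(\omega_j)$ as on $A(\omega_{j-1})$. For $j=1$ this holds because $\Omega^1$ is fixed.

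We claim that $|S_j|\ge2^jnD^{1-2^j}$. This holds for $j=0$, and inductively
$$|S_j|\ge\frac{h2^{-j}}M\cdot4^{j-1}n^2D^{2-2^j}=2^jnD^{1-2^j}.$$
Take $\omega=\omega_{t-1}$ and $S=S_{t-1}$. If $t=1$, then $\Omega$ is fixed. Otherwise all of $S$ is quiet for $\Omega^{t-1}$. The permitted replacements then change no entry in $\Omega^{t-1}$, and so do not change $\Omega$. ∎

**Lemma 6.** *Suppose a scheme ends with $\Omega$ on input $A$, that $(a,b)\notin\Omega$, and that $c_a$ is a unit vector orthogonal to every other row.*

*(i) The set $\Omega$ does not meet the overlap conditions for $A$.*

*(ii) Let $A^\pm$ be obtained by replacing $c_b$ with $c_b\pm\sqrt\epsilon\,c_a$, and let $\tilde A^\pm=A^\pm-\epsilon e_be_b^\top$. Then $A^\pm$ has the rank of $A$, and for at least one sign the output on $\tilde A^\pm$ has entrywise error at least $\sqrt\epsilon$.*

*Proof.* (i) A single block would make $\Omega$ the whole matrix. With two or more blocks, every $\iota_l$ must contain $a$, since the other rows do not span $c_a$. Every block contains some $\iota_l$, because $\rho_1\supseteq\iota_2$. So a block containing $b$ also contains $a$, contradicting $(a,b)\notin\Omega$.

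(ii) The replacement preserves the span of the rows. It adds $\epsilon$ at $(b,b)$, puts $\pm\sqrt\epsilon$ at $(a,b)$ and $(b,a)$, and changes nothing else. Both $\tilde A^\pm$ therefore agree with $A$ on $\Omega$ and produce the same output. Their true $(a,b)$ entries differ by $2\sqrt\epsilon$. ∎

**Lemma 7.** *Each of G1, G2 and G3 requires budget at least $nr$, for any $t$, even for randomized schemes and matrices of rank exactly $r$.*

*Proof.* Under the overlap conditions, every index lies in an observed block of size at least $r$. This proves the claim for G2. Since G3 includes G1, it remains to treat G1.

Let $C$ have independent standard Gaussian entries, and fix a deterministic scheme with budget less than $nr$. On every run, some row $i$ of $\Omega$ has at most $r-2$ off-diagonal entries. Fix such a pair $(\Omega,i)$ and condition on the other rows of $C$, which almost surely span $\mathbb R^r$.

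The entries in $\Omega$ depend on $c_i$ only through its projection onto a subspace of dimension at most $r-2$ and the length of its orthogonal component. Given these, $c_i$ is almost surely uniform on a sphere of positive dimension. Distinct points of the sphere give distinct matrices. So at most one of them leads to both the final set $\Omega$ and a correct output.

Summing over the finitely many pairs $(\Omega,i)$, the success probability is zero. Averaging extends this to randomized schemes. ∎

**Lemma 8.** *(i) If $U$ is a uniform $m$-subset of $[n]$, the expected number of indices that $U$ does not $r$-cover is at most $rn/m$.*

*(ii) For $L\ge1$ there is a test, using only $\tilde A_{P\cup\{i\}}$, that $i$ passes whenever $P$ $L$-covers it. Whenever $i$ passes, the test supplies a witness that $P$ $4L$-covers it.*

*Proof.* (i) In any set $J$ of $m+1$ indices, a basis of maximum volume $r$-covers all the others. So at most $r$ members $i$ of $J$ fail to be $r$-covered by $J\setminus\{i\}$. By symmetry, the expectation is at most $(n-m)r/(m+1)$.

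(ii) Let $i$ pass if some $x$ supported on $P$ satisfies
$$\|x\|_1\le L,\qquad (e_i-x)^\top\tilde A(e_i-x)\le5L^2\epsilon .$$
When $\|x\|_1\le L$, this quadratic form differs from $\|c_i-C^\top x\|_2^2$ by at most $(1+L)^2\epsilon\le4L^2\epsilon$. A witness for an $L$-cover therefore passes. Conversely, any passing $x$ has $\|c_i-C^\top x\|_2\le3L\sqrt\epsilon$, so it witnesses a $4L$-cover. ∎
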